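# Almost Sure Envelopes of the Random Error in Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the random error of a deconvolved kernel density estimator be, infinitely often, along one sequence of observations? An integral test answers this question in the supremum and $L^2$ norms for supersmooth errors of order $\delta>1$, nonincreasing bandwidths of order $(\log n)^{-1/\delta}$, and data with enough moments. The error falls below its usual size by a power of $\log n$. As a function of $\delta$ this power has infinitely many corners, one of them at normal errors. For the supremum norm the power is also found for every positive polynomial tail index, and an exact law of the iterated logarithm is proved at these bandwidths for all $\delta>0$ without tail conditions.

*Key Words and Phrases:* Deconvolution, integral test, law of the iterated logarithm, lower class, measurement error, rate of escape.

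## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent copies of $X=U+Z$, where $U$ and $Z$ are independent, the density $h$ of $Z$ is known, and the density $g$ of $U$ is to be estimated. Write $f=g*h$, let $\varphi_f,\varphi_h$ be the corresponding characteristic functions, and let $\hat\varphi_f$ be the empirical version of $\varphi_f$ based on $n$ observations. The estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990), with kernel transform $\varphi_k$ and bandwidth $\lambda_n$, is

$$\hat g(x)=\frac1{2\pi}\int e^{-itx}\,\hat\varphi_f(t)\,\frac{\varphi_k(\lambda_nt)}{\varphi_h(t)}\,dt. \tag{1.1}$$

For $\varphi_h$ decaying like $\exp(-\gamma|t|^\delta)$, Stefanski (1990) bounded $\Gamma_n=\sup_x|\hat g(x)-E\hat g(x)|$ from above almost surely. He assumed $\Pr(|X|>x)=O(x^{-\tau})$ for some $\tau>0$ and observed that his bound is not sharp. Lounici and Nickl (2011) gave moment and exponential upper bounds for the wavelet analogue without tail conditions.

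Van Es and Uh (2004, 2005) showed that frequencies near $1/\lambda_n$ dominate the error and that its pointwise behavior changes at $\delta=1$. For $\delta=2$ and finite variance, van Es and Gugushvili (2008) obtained a Rayleigh limit for the supremum over $[0,1]$. Holzmann and Boysen (2006) found a related chi-squared limit for the integrated squared error.

For ordinary kernel estimators with the usual bandwidths, the normalized uniform deviation converges almost surely to a positive constant (Giné and Guillou, 2002), so its lower and upper envelopes agree. A Rayleigh variable, by contrast, can be arbitrarily small. This suggests a question that does not seem to have been considered: what is the almost sure *lower* envelope of $\Gamma_n$, and does it depend on Stefanski's exponent $\tau$?

Both envelopes are studied here for nonincreasing bandwidths of the optimal order $(\log n)^{-1/\delta}$. Let $\sigma_n$ be the largest pointwise standard deviation of $\hat g$. With normal errors and a finite moment of some order above four, $\Gamma_n/\sigma_n$ rises to $(2\log\log n)^{1/2}$ and falls below

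$$(\log n)^{-1}(\log\log\log n)^{-1/4}$$

infinitely often, and the power $1/4$ cannot be increased. The limit law does not predict this rate, because several terms that vanish in the limit contribute to it. The exponent $\tau$ has no effect on the upper envelope of $\Gamma_n/\sigma_n$, but for $\delta>1$ it governs the lower one when it is below an explicit threshold.

The main test is of the kind proved for Brownian motion by Dvoretzky and Erdős (1951) and Spitzer (1958); see Erickson (1980) and Cox (1982) for escape rates in infinite dimensions. The occupation time argument used below is classical, and the rescaling near the highest frequency follows van Es and Uh.

## 2. Asymptotic Results

The following conditions, which are implied by those of Stefanski (1990), are always in force.

(A1) $\varphi_k$ is even, nonnegative and zero outside $[-1,1]$, with $\varphi_k(0)=1$. For some integer $r\ge1$ it has $r+1$ bounded derivatives on $[0,1]$, and $\varphi_k(1)=\cdots=\varphi_k^{(r-1)}(1)=0\ne\varphi_k^{(r)}(1)$.

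(A2) $\varphi_h$ is real and has no zeros, and $1/\varphi_h(t)\sim\alpha t^\beta\exp(\gamma t^\delta)$ as $t\to\infty$, with $\alpha,\gamma,\delta>0$ and $\beta$ real.

Each theorem uses one of two bandwidth conditions.

(B1) $\lambda_n$ is nonincreasing, $\lambda_n\to0$, and $\liminf\lambda_n^\delta\log n>0$.

(B2) Condition (B1) holds and $\limsup\lambda_n^\delta\log n<\infty$.

For comparison, Stefanski's optimal bandwidths satisfy $\lambda_n^\delta\log n\to2\gamma$. No smoothness of $g$ is assumed.

Put $T_n=1/\lambda_n$ and $\ell_n=\log\log n$. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $ca\le b\le Ca$. Define

$$I(T)=\frac1\pi\int_0^T\frac{\varphi_k(t/T)}{\varphi_h(t)}dt,\qquad p_T(t)=\frac{\varphi_k(t/T)}{\pi I(T)\varphi_h(t)}1\{t\ge0\},\qquad K_T(x)=\int\cos(tx)p_T(t)dt,$$

$$D(l,T)=\sup_x\Big|\sum_{j\le l}\{K_T(X_j-x)-EK_T(X-x)\}\Big|,\qquad s^2(T)=\sup_x\operatorname{Var}K_T(X-x).$$

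Suprema in $x$ extend over the whole line. Since $\hat g(x)=I(T_n)n^{-1}\sum_{j\le n}K_{T_n}(X_j-x)$,

$$\sigma_n=\frac{I(T_n)s(T_n)}{\sqrt n},\qquad G_n:=\frac{\Gamma_n}{\sigma_n}=\frac{D(n,T_n)}{s(T_n)\sqrt n}. \tag{2.1}$$

Lemmas 3.1 and 3.2 give the explicit asymptotic form of $\sigma_n$. The $L^2$ counterpart of $G_n$ is

$$\tilde G_n=\|\hat g-E\hat g\|_2\big/\big(E\|\hat g-E\hat g\|_2^2\big)^{1/2}.$$

The proofs group the sample sizes as follows. Let

$$w=w(T)=\gamma\delta T^{\delta-1},\qquad T[z]=T-z/w\quad(0\le z\le1).$$

Given $\theta>1$, *block* $j$ consists of the integers in $[\theta^j,\theta^{j+1})$. A *cell* is a maximal subset of a block on which $\lfloor2\gamma T_n^\delta\rfloor$ is constant. Under (B1),

$$\text{the first } J \text{ blocks contain } O(J) \text{ cells.} \tag{2.2}$$

To each cell attach the largest value $T$ that $T_n$ takes on it. Because $\gamma(T^\delta-T[1]^\delta)\to1$, in all but finitely many cells every $T_n$ equals $T[z]$ for some $z\in[0,1]$.

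### 2.1. An Integral Test

For $\delta>1$ define

$$\rho=1-\frac1\delta,\qquad \kappa=\min_{m=1,2,\ldots}\Big\{\frac{\rho(m+1)}2+\frac1{2m}\Big\}.$$

**THEOREM 2.1.** Assume $\delta>1$, (B2), and $E|X|^\tau<\infty$ for some $\tau>2\kappa/\rho$. Let $\epsilon_n$ be positive and nonincreasing. Then $\Pr(G_n\le\epsilon_n\text{ infinitely often})$ is $0$ or $1$ according as

$$\sum_{n\ge3}\frac1{n\log\log n}\prod_{k\ge1}\min\{1,\ \epsilon_n^2(\log n)^{2k\rho}\} \tag{2.3}$$

converges or diverges. The same is true of $\tilde G_n$.

**COROLLARY 2.1.1.** If $Z$ is centered normal, (B2) holds, and $E|U|^\tau<\infty$ for some $\tau>4$, then almost surely

$$\liminf\ (\log n)(\log\log\log n)^u\,\frac{\Gamma_n}{\sigma_n}=\begin{cases}0,&u\le1/4,\\ \infty,&u>1/4.\end{cases}$$

**PROOF.** *Step 1.* Suppose first that, for some $b\in(0,\tau/2)$ and all large $n$,

$$(\log n)^{-\rho b}\le\epsilon_n\le(\log n)^{-c}. \tag{2.4}$$

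This step does not use $\tau>2\kappa/\rho$. Let $m=\lfloor b\rfloor$, so that the factors with $k>m$ in (2.3) eventually equal one. Choose $b<b'<\min(m+1,\tau/2)$.

Take $\theta=2$. For a cell in block $j$ put $N=2^j$; then $w\asymp j^\rho$. Let $M_l$ and $\|\cdot\|$ be the random walk and norm that (3.5) associates with this cell's $T$. Lemmas 3.2 and 3.3, (2.2) and the Borel–Cantelli lemma give, almost surely for all large $n$,

$$c\|M_n\|/\sqrt N-o(\epsilon_n)\le G_n\le C\|M_n\|/\sqrt N+o(\epsilon_n). \tag{2.5}$$

The same holds for $\tilde G_n$. Indeed, in the notation of Section 3, Parseval's identity gives

$$\tilde G_n^2=\frac{\int|S_n(v)|^2q_z^2(v)dv}{n\int\{1-|\varphi_f(T-v/w)|^2\}q_z^2(v)dv},$$

and the integral in the denominator has a positive limit. The rest of the proof therefore applies to both statistics.

Set

$$Q_j=\frac1{\log j}\prod_{k=1}^m\min(1,\epsilon_{2^j}^2\,j^{2k\rho}).$$

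Monotonicity of $\epsilon_n$ implies $Q_{j'}\le CQ_j$ for $j\le j'\le4j$. Hence (2.3), $\sum_jQ_j$ and $\sum_\nu2^\nu Q_{2^\nu}$ converge or diverge together.

Suppose they converge. For any fixed $C_1$, Lemma 3.4(i) shows that the probability that $\|M_n\|\le C_1\epsilon_{2^j}\sqrt N$ somewhere in a given cell of block $j$ is $O(Q_j)$. By (2.2) these probabilities have sum at most $C\sum2^\nu Q_{2^\nu}<\infty$. With (2.5), this gives $G_n>\epsilon_n$ eventually.

Suppose they diverge. By (2.2) there is a $C_2$ such that, for every $\nu$, at least half of the blocks $j\in[2^\nu,2^{\nu+1})$ have at most $C_2$ cells. The sum of $Q_{j+1}$ over these blocks is infinite. Keep those of one parity, chosen so that the sum remains infinite.

In each retained block select a cell with at least $2^j/C_2$ elements. Let $Y_j$ be the variable of Lemma 3.4(ii) for this cell, with $\epsilon=c_1\epsilon_{2^{j+1}}$. For retained $j'<j$, the variable $Y_{j'}$ depends only on the first $2^{j-1}$ observations. After finitely many blocks are discarded, that lemma gives

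$$EY_j\asymp Q_{j+1},\qquad EY_j^2\le CQ_{j+1},\qquad EY_{j'}Y_j\le CQ_{j'+1}Q_{j+1}.$$

The Paley–Zygmund inequality, applied to partial sums, yields $\Pr(\sum Y_j=\infty)>0$. On that event infinitely many $Y_j$ are positive. If $c_1$ is small, (2.5) then implies $G_n\le\epsilon_n$ infinitely often. By the Hewitt–Savage law the last event has probability one.

*Step 2.* For $\epsilon_n^*=(\log n)^{-\rho b}$ the product in (2.3) is $(\log n)^{-\Phi(b)}$, where

$$\Phi(b)=2\rho\sum_{k\ge1}(b-k)_+=\max_{m\ge0}\rho\{2mb-m(m+1)\}.$$

The series converges exactly when $\Phi(b)>1$, that is, when $\rho b>\kappa$. Fix $b\in(\kappa/\rho,\tau/2)$, noting that $b>1$. By Step 1, $G_n>\epsilon_n^*$ eventually.

For general $\epsilon_n$ put

$$\epsilon_n'=\max[\epsilon_n^*,\ \min\{\epsilon_n,(\log n)^{-\rho}\}].$$

This sequence satisfies (2.4), and its series converges if and only if that of $\epsilon_n$ does. In the divergent case $\epsilon_n^*<G_n\le\epsilon_n'$ infinitely often, so $G_n\le\epsilon_n$ infinitely often.

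In the convergent case $\epsilon_n\le(\log n)^{-\rho}$ eventually, since a violation at $n$ makes the terms with indices in $[\sqrt n,n]$ sum to at least $c(\log n)/\ell_n$. Thus $G_n>\epsilon_n'\ge\epsilon_n$ eventually.

For the corollary, $\rho=1/2$ and $\kappa=1$. If $a,u>0$ and $\epsilon_n=a(\log n)^{-1}(\log\ell_n)^{-u}$, the product is eventually $a^4(\log n)^{-1}(\log\ell_n)^{-4u}$. Whatever the value of $a$, the series diverges exactly when $u\le1/4$. The case $u\le0$ follows. ////

**Remarks:** 1) The exponent $\kappa$ equals $3/2-1/\delta$ for $\delta\ge2$ and $7/4-3/(2\delta)$ for $6/5\le\delta\le2$. It has a corner wherever $1/\rho=m(m+1)$, that is, at

$$\delta=2,\ \tfrac65,\ \tfrac{12}{11},\ \tfrac{20}{19},\ \ldots,$$

and $\kappa\sim(\delta-1)^{1/2}$ as $\delta\downarrow1$. Every corner occurs among the normal variance mixtures $\varphi_h(t)=\exp\{1-(1+t^2)^{\delta/2}\}$, $1<\delta\le2$, which satisfy (A2) and have all moments.

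2) The form of (2.3) has a simple reading. A small $\Gamma_n$ requires $\hat\varphi_f-\varphi_f$ and its first few derivatives to be small together at $T_n$. The value itself moves like a recurrent planar walk and costs only the factor $1/\log\log n$. The $k$th derivative costs the $k$th factor of the product. At each corner one more derivative becomes relevant.

3) In Corollary 2.1.1 the bandwidths can be chosen so that $\sigma_n\asymp\log n$. Then $\Gamma_n\to\infty$ in probability, by the central limit theorem at $x=0$, and yet $\liminf\Gamma_n=0$ almost surely. The results concern only $\hat g-E\hat g$; they do not reduce the bias.

### 2.2. The Effect of the Tails

The moment threshold $2\kappa/\rho$ in Theorem 2.1 cannot be lowered, as the next result shows.

**THEOREM 2.2.** Assume (B2). If $\delta>1$ and $\log\Pr(|X|>x)/\log x\to-\tau$, where $0<\tau\le\infty$, then

$$\liminf\frac{\log(\Gamma_n/\sigma_n)}{\log\log n}=-\min\Big(\kappa,\frac{\rho\tau}2\Big)\quad\text{almost surely.}$$

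If $\delta\le1$, this limit inferior is almost surely zero for every $g$.

**PROOF.** Let $\delta>1$ and $0<b<\min(\kappa/\rho,\tau/2)$. Then $X$ has a finite moment of order greater than $2b$, and (2.3) diverges for $\epsilon_n=(\log n)^{-\rho b}$. Step 1 above gives $G_n\le(\log n)^{-\rho b}$ infinitely often, which proves the upper bound. If $\tau>2\kappa/\rho$, the lower bound follows from Theorem 2.1.

If $\tau\le2\kappa/\rho$, fix $u>\rho\tau/2$ and an integer $d$. Evaluate the process defining $D(n,T_n)$ at $x=w,2w,\ldots,dw$, where $w=w(T_n)$, and apply the coupling (3.2). Lemma 3.5 bounds the density of the resulting normal vector, so

$$\Pr\{D(n,T_n)<2\sqrt n(\log n)^{-u}\}\le(\log n)^{-d(u-\rho\tau/2)+o(1)}+n^{-1/10}.$$

Since $d$ is arbitrary, Lemma 3.6 gives $G_n\ge c(\log n)^{-u}$ eventually.

For $\delta=1$ the same argument applies with $\rho\tau$ replaced by zero. The upper bound for $\delta=1$, and both bounds for $\delta<1$, follow from Theorem 2.3 below. ////

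**Remarks:** 1) For normal errors the exponent is $\min(1,\tau/4)$. For symmetric stable errors of index $\delta\in(1,2)$ and $U$ with all moments, it is $(\delta-1)/2$. Within the stable family it therefore jumps from $1/2$ to $1$ at the normal law.

2) When $\delta=1$, or when $\delta>1$ and $\tau\le2\kappa/\rho$, only the power of $\log n$ in the lower envelope is determined here.

### 2.3. The Law of the Iterated Logarithm

Put $H(T)=(1-\delta)_+\log T$. Under (B1), $H(T_n)=O(\ell_n)$.

**THEOREM 2.3.** Assume (B1). For every $\delta>0$ and every density $g$, the sequence

$$\Lambda_n=\frac{\Gamma_n^2/(2\sigma_n^2)-H(T_n)}{\log\log n}$$

satisfies $\liminf\Lambda_n=0$ and $\limsup\Lambda_n=1$ almost surely.

**PROOF.** Apply Lemma 3.7 with $u>1$ to each cell, taking $N$ to be its last element. By (2.2) the resulting probabilities are summable. Within a cell, $N\le\theta n$, $s(T_n)\sim s(T)$ and $H(T_n)=H(T)+o(1)$. Hence $\limsup\Lambda_n\le\theta u+C(\theta-1)$, with $C$ independent of $\theta$. Let $u,\theta\downarrow1$.

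For the reverse inequality take $n_j=L^j$, with $L$ a large integer. Abbreviate $H(T_{n_j})$ and $\ell_{n_j}$ by $H$ and $\ell$. The sets of observations with indices in $(n_{j-1},n_j]$ are independent. Apply Lemma 3.8(i) to them, with $T=T_{n_j}$ and $u<1$, and use the second Borel–Cantelli lemma. Bound the remaining part $D(n_{j-1},T_{n_j})$ by Lemma 3.7 with $u=2$. It follows that, infinitely often,

$$G_{n_j}\ge\{2(1-L^{-1})(H+u\ell)\}^{1/2}-C(\ell/L)^{1/2},$$

with $C$ independent of $L$. Letting $L\to\infty$ and $u\uparrow1$ gives $\limsup\Lambda_n\ge1$.

Lemma 3.7 also gives $\Pr(\Lambda_n>u)\to0$ for each $u>0$, so $\liminf\Lambda_n\le0$. Finally, $1/s(T_n)$ is at most a power of $\log n$. Lemmas 3.8(ii) and 3.6 therefore give

$$G_n\ge\big[2\{H(T_n)-u\ell_n\}_+\big]^{1/2}-o(1)$$

almost surely for each $u>0$. Thus $\liminf\Lambda_n\ge0$. ////

**Remarks:** 1) For $\delta\ge1$, $\limsup G_n/(2\ell_n)^{1/2}=1$. For $\delta<1$ under (B2), the same ratio has limit inferior $(1/\delta-1)^{1/2}$ and limit superior $\delta^{-1/2}$.

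2) Under (B1), the bound in Theorem 2.3 of Stefanski (1990) is too large by a factor of order $(\log n/\log\log n)^{1/2}\lambda_n^{-(1-\delta)_+/2}$, and its tail condition can be dropped.

## 3. Some Technical Lemmas

Two published inequalities are used repeatedly.

Let $\Xi_l=\sup_F|\sum_{j\le l}F(X_j)|$, where $F$ ranges over a countable class of centered functions bounded by $L$, with variances at most $s^2$. Then, for $x>0$,

$$\Pr\Big(\max_{l\le N}\Xi_l\ge E\Xi_N+x\Big)\le\exp\Big\{-\frac{x^2}{2Ns^2+4LE\Xi_N+2Lx/3}\Big\}. \tag{3.1}$$

This is Bousquet's (2002) form of Talagrand's inequality combined with Doob's inequality; see Giné and Nickl (2016, Theorem 3.3.9). By continuity, all classes below can be replaced by countable ones.

Next, let $S$ be $l^{-1/2}$ times a sum of $l$ independent, identically distributed, centered vectors in $\mathbb R^d$ of length at most $L$. Given $\eta>0$, Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) provides a centered normal $W$ with the same covariance such that $\Pr(|S-W|>3\eta)\le CB(1+|\log B|)$, where $B=dL^3l^{-1/2}\eta^{-3}$. If $d$ and $L$ are bounded by powers of $\log l$, then for large $l$ this gives

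$$\Pr(|S-W|>l^{-1/10})\le l^{-1/10}. \tag{3.2}$$

The first two lemmas describe the estimator near its highest frequency. Define probability densities on $[0,\infty)$ by

$$q_z(v)=w^{-1}p_{T[z]}(T-v/w),\qquad q_*(v)=v_+^re^{-v}/r!.$$

With $S_l(v)=\sum_{j\le l}\{e^{i(T-v/w)X_j}-\varphi_f(T-v/w)\}$, the substitution $x=wy$ gives

$$D(l,T[z])=\sup_y\Big|\operatorname{Re}\Big\{e^{-iTwy}\int e^{ivy}S_l(v)q_z(v)dv\Big\}\Big|. \tag{3.3}$$

**LEMMA 3.1.** As $T\to\infty$, $q_z(v)\to q_*(v-z)$ uniformly in $v\ge0$ and $z\in[0,1]$. For large $T$, $q_z(v)$ is Lipschitz in $z$, and $q_z(v)+|\partial_zq_z(v)|\le Ce^{-c_0v}$ for some $c_0\in(0,1)$. Moreover,

$$I(T)\sim\frac{\alpha|\varphi_k^{(r)}(1)|}{\pi(\gamma\delta)^{r+1}}\,T^{\beta+1-(r+1)\delta}\exp(\gamma T^\delta).$$

**PROOF.** For $t=T-v/w\in[0,T]$, the density $q_z$ is proportional to

$$\tilde q_z(v)=(wT)^r\varphi_k\Big(1-\frac{v-z}{wT-z}\Big)\cdot\frac{\varphi_h(T)}{\varphi_h(t)}.$$

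Here $wT=\gamma\delta T^\delta\to\infty$. By (A1), the first factor converges locally uniformly to $|\varphi_k^{(r)}(1)|(v-z)_+^r/r!$. It is Lipschitz in $z$, and it and its $z$-derivative are bounded by $C(1+v)^r$.

By (A2), the second factor converges locally uniformly to $e^{-v}$. It is at most

$$C\{(1+t)/(1+T)\}^\beta e^{-\gamma(T^\delta-t^\delta)}\le C(1+v)^{|\beta|/\delta}e^{-v\min(1,1/\delta)}.$$

This uses $1-(1-a)^\delta\ge a\min(1,\delta)$ on $[0,1]$, and $v\ge wT/2$ when $t\le T/2$.

Consequently $\int\tilde q_z\to|\varphi_k^{(r)}(1)|$ uniformly, and this integral has a bounded $z$-derivative. Normalizing proves the assertions about $q_z$. The formula for $I(T)$, which is due to Stefanski (1990), follows from $\pi I(T)=\int\tilde q_0\big/\{w(wT)^r\varphi_h(T)\}$. ////

Put $\psi(u)=\int e^{-ivu}q_0(v)dv$. By Lemma 3.1, $\psi(u)\to\psi_*(u)=(1+iu)^{-r-1}$ in $L^2(\mathbb R)$ and uniformly on the strip $|\operatorname{Im}u|\le c_0/2$. Also, since $\varphi_f$ is integrable, $f$ is uniformly continuous and vanishes at infinity.

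**LEMMA 3.2.** For real $a_j,y_j$ let $\Psi(u)=\sum_ja_je^{-iTwy_j}\psi(u-y_j)$. Then

$$\operatorname{Var}\sum_ja_jK_T(X-wy_j)=\tfrac12E|\Psi(X/w)|^2+O\big\{(\textstyle\sum|a_j|)^2e^{-cT^\delta}\big\}. \tag{3.4}$$

As $T\to\infty$,

$$s^2(T)\sim\begin{cases}1/2,&\delta>1,\\ \tfrac12\sup_xE\{1+(X-x)^2/\gamma^2\}^{-r-1},&\delta=1,\\ \tfrac12w\|\psi_*\|_2^2\|f\|_\infty,&\delta<1.\end{cases}$$

If $\delta<1$, then $\operatorname{Var}K_T(X-x)=\frac12w\{\|\psi_*\|_2^2f(x)+o(1)\}$ uniformly in $x$, and the covariance at $x$ and $x'$ is $o(w)$ uniformly over $|x-x'|\ge w\log T$.

**PROOF.** The sum in (3.4) is the real part of

$$\zeta=e^{iTX}\Psi(X/w)=\int e^{itX}\sum_ja_je^{-itwy_j}p_T(t)dt.$$

The mass of $p_T$ on $[0,T/2]$ and the supremum of $|\varphi_f|$ on $[T/2,\infty)$ are both $O(e^{-cT^\delta})$. Hence $|E\zeta|^2$ and $|E\zeta^2|$ are bounded by the error term, which proves (3.4).

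For $\delta\ge1$, the stated limits follow from $|\psi|\le1$ and uniform convergence, since $w\to\infty$ or $w=\gamma$. For $\delta<1$ we have $w\to0$ and

$$E|\psi\{(X-x)/w\}|^2=w\int|\psi(u)|^2f(x+wu)du.$$

By polarization, the covariance is at most $w\|f\|_\infty\int|\psi(u)\psi\{u+(x-x')/w\}|du+o(w)$ in absolute value. Convergence of $\psi$ in $L^2$ gives the remaining assertions. ////

The next two lemmas replace the estimator by a finite-dimensional random walk. In both, $\delta>1$, $m\ge0$ is a fixed integer, and $N\to\infty$ through even integers with $T^\delta\asymp\log N$. Thus $w\asymp(\log N)^\rho$. On $\mathbb C^{m+1}$ define

$$\xi(x)=\big(x^ke^{iTx}1\{|x|\le w\}\big)_{k=0}^m,\qquad M_l=\sum_{j\le l}\{\xi(X_j)-E\xi(X)\},\qquad\|\zeta\|=\max_kw^{-k}|\zeta_k|. \tag{3.5}$$

**LEMMA 3.3.** Suppose $E|X|^\tau<\infty$ and $0<b'<\min(m+1,\tau/2)$. Outside an event of probability at most $\exp\{-(\log N)^c\}$,

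$$c\|M_l\|-\sqrt Nw^{-b'}\le D(l,T[z])\le C\|M_l\|+\sqrt Nw^{-b'}$$

for all $l\le2N$ and $z\in[0,1]$. The same bounds hold for $(\int|S_l|^2q_z^2)^{1/2}$.

**PROOF.** Write $S_l=P_l+R_l$, where $P_l(v)=\sum_{k\le m}(-iv/w)^kM_{l,k}/k!$. By Taylor's formula, $R_l$ is the centered sum of independent functions bounded by

$$(1+v)^{m+1}\min(1,|X_j|/w)^{m+1}.$$

Regard these as elements of the Hilbert space $\mathcal H=L^2([0,\infty),e^{-c_0v}dv)$. Their norms are bounded, and their mean square norm is at most $Cw^{-2b_1}$, where $b_1=\min(m+1,\tau/2)$. In particular, $E\|R_{2N}\|_{\mathcal H}\le C\sqrt Nw^{-b_1}$.

Choose $b'<b_2<b_1$. Inequality (3.1), applied to real linear functionals of norm one, gives

$$\Pr\Big(\max_{l\le2N}\|R_l\|_{\mathcal H}>\sqrt Nw^{-b_2}\Big)\le\exp\{-cw^{2(b_1-b_2)}\}.$$

Both $\int|R_l|q_z$ and $(\int|R_l|^2q_z^2)^{1/2}$ are at most $C\|R_l\|_{\mathcal H}$. The remainder is therefore within the stated error.

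The largest coefficient of $P_l$ has modulus of order $\|M_l\|$. By homogeneity it remains to consider a polynomial $P$ of degree at most $m$ whose largest coefficient has modulus one. Put $F(y)=\int e^{ivy}P(v)q_z(v)dv$. Then $|F|+|F'|\le C$.

If $q_z$ is replaced by $q_*(\cdot-z)$, then $\sup|F|$ is a continuous function of $(P,z)$ on a compact set. It is positive by uniqueness of Fourier transforms. Lemma 3.1 thus gives $\sup|F|\ge c$ for large $T$. The factor $e^{-iTwy}$ has period $2\pi/(wT)\to0$, so

$$C\ge\sup_y|\operatorname{Re}\{e^{-iTwy}F(y)\}|\ge\sup|F|-C/(wT)\ge c/2.$$

Now use (3.3). The same compactness argument gives $\int|P|^2q_z^2\asymp1$. ////

**LEMMA 3.4.** Suppose $E|X|^{2m}<\infty$ and $\log(1/\epsilon)\asymp\ell_N$. Put

$$Q=\ell_N^{-1}\prod_{k=1}^m\min(1,\epsilon^2w^{2k}),\qquad A=N\epsilon^2\ell_N.$$

(i) $\Pr(\|M_l\|\le\epsilon\sqrt N\text{ for some }l\in[N,2N])\le CQ$.

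(ii) Let $J\subset[N,2N]$ contain at least $cN$ integers, and let $Y=A^{-1}\#\{l\in J:\|M_l\|\le\epsilon\sqrt N\}$. Then

$$EY\asymp Q,\qquad EY^2\le CQ,\qquad E(Y\mid X_1,\ldots,X_{N/2})\le CQ.$$

**PROOF.** For nonzero $a\in\mathbb C^{m+1}$, dominated convergence and the Riemann–Lebesgue lemma give

$$\operatorname{Var}\operatorname{Re}\sum a_k\xi_k(X)\to\tfrac12E\Big|\sum a_kX^k\Big|^2>0.$$

So the covariance matrix of $\xi(X)$ in $\mathbb R^{2m+2}$ has a nonsingular limit. Also $|\xi|\le Cw^m$, so (3.2) applies for $l\ge\sqrt N$. Define

$$\pi_l=\Pr(\|M_l\|\le\epsilon\sqrt N),\qquad\pi_l'=\sup_\zeta\Pr(\|M_l-\zeta\|\le2\epsilon\sqrt N).$$

For $\sqrt N\le l\le3N$,

$$\pi_l\asymp\pi_l'\asymp\prod_{k=0}^m\min(1,\epsilon^2w^{2k}N/l). \tag{3.6}$$

Indeed, after division by $\sqrt l$ the sets are products of discs, and (3.6) holds for their normal probabilities. The radii and the right side of (3.6) exceed a negative power of $\log N$, so both errors in (3.2) are negligible.

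In particular, $\pi_l\asymp\pi_l'\asymp AQ/N$ for $N/2\le l\le3N$. Furthermore,

$$\sum_{l=0}^N\pi_l\asymp\sum_{l=0}^N\pi_l'\asymp A. \tag{3.7}$$

For the upper bound, use $\pi_l'\le1$ when $l\le\epsilon^2N$ and $\pi_l'\le C\epsilon^2N/l$ otherwise. For the lower bound, use $\pi_l\ge c\epsilon^2N/l$ on $\epsilon^2N\le l\le N\min(1,\epsilon^2w^2)$, together with $\log\min(\epsilon^{-2},w^2)\asymp\ell_N$.

Let $P$ be the probability in (i). Stop the walk at the first $l\ge N$ with $\|M_l\|\le\epsilon\sqrt N$, and count its visits to the ball of twice that radius during the next $N$ steps. The strong Markov property gives

$$P\sum_{l=0}^N\pi_l\le\sum_{l=N}^{3N}\pi_l'\le CAQ,$$

which proves (i). In (ii), $EY=A^{-1}\sum_{l\in J}\pi_l\asymp Q$. Independence of increments gives

$$EY^2\le2A^{-2}\sum_{l\in J}\pi_l\sum_{l'=0}^N\pi_{l'}'\le CQ,\qquad E(Y\mid X_1,\ldots,X_{N/2})\le A^{-1}\sum_{l\in J}\pi_{l-N/2}'\le CQ.$$

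////

Heavy tails obstruct cancellation because they contribute variance in arbitrarily many directions.

**LEMMA 3.5.** Fix $d$, and let $e(T)$ be the least eigenvalue of the covariance matrix of $\{K_T(X-jw)\}_{j=1}^d$. If $\delta=1$, then $\liminf e(T)>0$. If $\delta>1$ and $\Pr(|X|>x)=x^{-\tau+o(1)}$ with $0<\tau<\infty$, then $e(T)\ge w^{-\tau-o(1)}$.

**PROOF.** By (3.4) it suffices to bound $E|\Psi(X/w)|^2$ from below, where $\Psi(u)=\sum a_j\psi(u-j)$ and $a$ is a complex unit vector. By compactness it is enough to do so along sequences $T\to\infty$ on which $a$ converges. Then $\Psi$ converges uniformly on a strip to a rational function $\Psi_*$. This function is not identically zero, since its summands have distinct poles. If $\delta=1$, the expectation tends to $E|\Psi_*(X/\gamma)|^2>0$.

Let $\delta>1$, and let $l\ge0$ be the order of the zero of $\Psi_*$ at the origin. By Hurwitz's theorem, $\Psi$ eventually has exactly $l$ zeros $u_1,\ldots,u_l$ in a small fixed disc about the origin. The minimum modulus principle, applied after dividing out these zeros, gives $|\Psi(u)|\ge c\prod|u-u_j|$ on that disc.

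Fix $0<\eta<1/(2l+3)$ and consider the rings

$$w^{-(2\nu+1)\eta}<|u|\le w^{-2\nu\eta},\qquad\nu=1,\ldots,l+1.$$

For large $w$ they remain disjoint when their inner radii are halved and their outer radii doubled. One of the enlarged rings therefore contains no $u_j$. On the corresponding original ring, $|\Psi|\ge cw^{-l(2l+3)\eta}$. The probability that $X/w$ lies in that ring is $w^{-\tau\{1-(2\nu+1)\eta\}+o(1)}\ge w^{-\tau}$. Hence

$$E|\Psi(X/w)|^2\ge cw^{-\tau-2l(2l+3)\eta},$$

and $\eta$ may be arbitrarily small. ////

**LEMMA 3.6.** Assume (B1) and put $D_n=D(n,T_n)/\sqrt n$. Suppose the constants $b_n$ satisfy $\Pr(D_n<b_n)=O\{(\log n)^{-B}\}$ for every $B$. Then, for every $A>0$, almost surely $D_n\ge b_n-(\log n)^{-A}$ for all large $n$.

**PROOF.** Let $L=2A+2$. Divide $[2^j,2^{j+1})$ into runs of consecutive integers on which $n$ varies by at most $2^jj^{-L}$ and $T_n$ by at most $j^{-L-1}$. By (B1), $O(j^C)$ runs suffice.

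Let $N$ be the last element of a run, and put $T=T_N$. Since $w=o(j)$, each $T_n$ in the run equals $T[z]$ with $z\le j^{-L}$ when $j$ is large. By (3.3) and Lemma 3.1,

$$|D_n-D_N|\le CN^{-1/2}\int_0^\infty\{|S_n(v)-S_N(v)|+j^{-L}|S_N(v)|\}e^{-c_0v}dv.$$

The summands of $S_n(v)$ are bounded. For every $p\ge2$, the inequalities of Minkowski, Doob and Marcinkiewicz–Zygmund therefore bound the $L^p$ norm of $\max_n|D_n-D_N|$ over the run by $C_pj^{-L/2}$. This maximum thus exceeds $j^{-A}/2$ with probability $O(j^{-p})$.

In each run choose $n^*$ to maximize $b_n$. Take $p$ and $B$ large. By the Borel–Cantelli lemma, in all but finitely many runs $D_{n^*}\ge b_{n^*}$ and $D_n$ oscillates by at most $j^{-A}\le(\log n)^{-A}$. ////

In the last two lemmas $u>0$ is fixed and $N,T\to\infty$ with $T^\delta=O(\log N)$. Write $s=s(T)$, $H=H(T)$ and $\ell=\ell_N$. Then $H=O(\ell)$, and Lemma 3.2 gives $s^2\asymp\min(1,w)\asymp e^{-H}$.

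**LEMMA 3.7.**

$$\Pr\Big\{\max_{l\le N}\sup_{0\le z\le1}D^2(l,T[z])\ge2Ns^2(H+u\ell)\Big\}\le(\log N)^{-u+o(1)}.$$

**PROOF.** Let $F(y,z)=N^{-1/2}\int e^{ivy}S_N(v)q_z(v)dv$. For each integer $j$ put

$$\mu_j=E\int_j^{j+1}\!\!\int_0^1(|F|^2+|F_y|^2+|F_z|^2+|F_{yz}|^2)\,dz\,dy.$$

Each of the four functions is a normalized centered sum of copies of $e^{iTX}\chi(X/w-y)$. Here $\|\chi\|_\infty+\|\chi\|_2\le C$, by Lemma 3.1 and Parseval's identity. It follows that $\sum_j\mu_j\le C$ and, since $f$ is bounded, that $\mu_j\le C\min(1,w)\le Cs^2$.

Enumerate the integers, and close a group whenever its sum of $\mu_j$ reaches $s^2$. This produces at most $Ce^H$ groups, each with sum at most $Cs^2$. Apply the inequality $\sup_{[0,1]}|\phi|^2\le2\int_0^1(|\phi|^2+|\phi'|^2)$ in each variable. It gives $E\sup|F|^2\le Cs^2$, where the supremum extends over $z\in[0,1]$ and the unit intervals of one group.

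For each group apply (3.1) to the centered functions $K_{T[z]}(\cdot-wy)$. They are bounded by two, their variances are at most $s^2\{1+o(1)\}$ by Lemma 3.2, and $E\Xi_N\le Cs\sqrt N$ by (3.3). Since $s\sqrt N\ge N^{1/3}$ eventually, the probability for one group is at most $\exp\{-H-u\ell+o(\ell)\}$. Sum over the groups. ////

**LEMMA 3.8.**

(i) $\Pr\{D^2(N,T)\ge2Ns^2(H+u\ell)\}\ge(\log N)^{-u-o(1)}$.

(ii) $\Pr\{D^2(N,T)<2Ns^2(H-u\ell)\}=O\{(\log N)^{-B}\}$ for every $B$.

**PROOF.** If $\delta\ge1$, choose one point at which the variance is asymptotic to $s^2$. If $\delta<1$, choose a grid of spacing $w\log T$ in an interval of length $1/\log T$ about a maximizer of $f$. In either case the number $d$ of points satisfies $\log d=H+o(\ell)$. By Lemma 3.2, the variances are uniformly asymptotic to $s^2$, and correlations between distinct points are at most some $\eta>0$ with $\eta\to0$.

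Apply (3.2) at these points. Its errors are negligible in both assertions. It therefore suffices to treat the maximum of the standardized normal coordinates at levels

$$x_\pm=\{2(H\pm u\ell)\}^{1/2}+o(\sqrt\ell).$$

By Slepian's inequality this maximum is stochastically at least $\sqrt{1-\eta}\max_{1\le j\le d}\zeta_j+\sqrt\eta\,\zeta_0$, where the $\zeta_j$ are independent standard normal variables.

The probability of exceeding $x_+$ is consequently at least

$$c\min\big[1,\ d\Pr\{\zeta_1>x_+/\sqrt{1-\eta}\}\big]=e^{-u\ell+o(\ell)},$$

which proves (i).

In (ii) we may assume $H>u\ell$. Put $x'=(2H-u\ell)^{1/2}$. Since $H=O(\ell)$, we have $\sqrt{1-\eta}\,x'-x_-\ge c\sqrt\ell$. The probability of not exceeding $x_-$ is thus at most

$$\exp\{-d\Pr(\zeta_1>x')\}+\exp(-c\ell/\eta).$$

Because $d\Pr(\zeta_1>x')=(\log N)^{u/2+o(1)}$ and $\eta\to0$, both terms are eventually smaller than any fixed negative power of $\log N$. ////
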